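# COALESCING RANDOM MAPS FOR DOEBLIN CHAINS: AN ENTROPY THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbf P$ be a transition probability on a standard Borel space, some power of which satisfies Doeblin's minorization. We ask whether $\mathbf P$ itself can be generated by i.i.d. random maps for which the Propp–Wilson algorithm terminates. We prove that it can if the total variation metric entropy of the laws $\mathbf P(x,\cdot)$ is bounded by a power of $1/\varepsilon$. We also construct a reversible chain with bounded density, a two-step Doeblin minorization and entropy at most $\exp((\log 1/\varepsilon)^{1+o(1)})$, for which every choice of maps fails. Thus, for Doeblin chains, an entropy bound $\exp(c(\log 1/\varepsilon)^\gamma)$ guarantees a coalescing representation exactly when $\gamma\le1$.

## 1. Introduction

The method of Propp and Wilson [13] composes i.i.d. random maps that generate a Markov chain, and returns an exact stationary sample once the composition is constant. A chain can be generated by random maps in many ways, and termination depends on the choice. This paper studies whether a successful choice exists.

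Let $\mathbf P$ be a transition probability on a standard Borel space $X$. The general Doeblin condition is:

**(C)** There are $n_0\ge1$, $\alpha>0$ and a probability measure $\nu_0$ such that $\mathbf P^{n_0}(x,\cdot)\ge\alpha\nu_0$ for all $x$.

Under (C) there is a unique invariant probability $\pi$, and
$$\sup_x\|\mathbf P^n(x,\cdot)-\pi\|\to0; \tag{1}$$
see [11]. Here $\|\cdot\|$ is the total variation norm, normalized as the $L^1$ norm of a density.

Athreya and Stenflo [2, Theorem 1] showed that successful maps can exist only under (C), and that they do exist when $n_0=1$. Their construction is related to that of Murdoch and Green [12]. For $n_0>1$ they replace $\mathbf P$ by $\mathbf P^{n_0}$. The equivalence with uniform ergodicity due to Foss and Tweedie [5] uses the same subsampling, and Fill, Machida, Murdoch and Rosenthal [4, Remark 3.2(a)] point out that this gives sufficiency only in a weak sense.

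On a finite space no subsampling is needed; see e.g. [6, Theorem 3.13]. On a general space there may be no one-step minorization to work with, even locally. Kendall and Montana [8] showed that a chain with a transition density need not have any nontrivial small set of order one.

Our goal is to extend the converse in [2] to arbitrary $n_0$ without subsampling, and to find the limit of such an extension.

- Theorem 1 produces successful maps for $\mathbf P$ under (C) whenever $\mathbf P$, or a part of it that can act three times in succession, has polynomial metric entropy. This covers all Doeblin chains on $\mathbb R^d$ whose transition densities have some positive order of $L^1$ smoothness in the arrival point, however irregularly they depend on the starting point.
- Theorem 2 shows that the converse is false at slightly larger entropy, even for a reversible chain with bounded density and $n_0=2$.
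- Theorem 3 gives, for each $n_0\ge2$, a chain without densities that satisfies (C) and for which no power $\mathbf P^m$ with $1\le m<n_0$ has successful maps.

The proofs use rejection sampling with shared proposals (see [9] and [1]), its sequential use along partitions (compare [10]), and chaining [3]. We combine these to shrink the image of the whole space, in three steps, to a finite set.

Section 2 contains preliminaries and the statement of Theorem 1, which is proved in Section 3. Section 4 contains the counterexamples, and Section 5 an illustration.

## 2. Random maps and coalescing representations

### 2.1. Admissible maps

A *random map* is a jointly measurable function of a point and a random seed from a standard Borel space. A *representation* of $\mathbf P$ is a random map $w:X\to X$ such that $w(x)$ has law $\mathbf P(x,\cdot)$ for every $x$. Every probability kernel between standard Borel spaces can be realized by a random map with a uniform seed; see [2, Proposition 3].

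For independent copies $w_1,w_2,\dots$ of $w$, put
$$Z_n=w_n\circ\cdots\circ w_1,\qquad \hat Z_n=w_1\circ\cdots\circ w_n,\qquad T=\inf\{n:\hat Z_n\text{ is constant on }X\}.$$
The representation is *coalescing* if $T<\infty$ a.s. This is condition (A) of [2]. It implies (C), and the value of $\hat Z_T$ then has law $\pi$.

The events that the image of a random map meets a given Borel set, or has at least $b$ points, are analytic. We work on completed probability spaces, so they are measurable.

Let $K,K'\subseteq X$ be Borel. Call a random map $f:K\to K'$ *admissible* if, for some $\delta>0$,
$$\delta\,\mathbb P(f(x)\in\cdot)\le\mathbf P(x,\cdot)\qquad\text{for all }x\in K.$$
A *composite* is a composition of finitely many independent admissible maps, each taking values in the domain of the next.

**Proposition 1.** *If a composite defined on $X$ is constant with positive probability, then $\mathbf P$ has a coalescing representation for which $\mathbb P(T>n)$ decays exponentially.*

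*Proof.* Write the composite as $f_m\circ\cdots\circ f_1$, and take one $\delta<1$ that works for all its factors. Let $v_l$ represent the kernel that equals
$$\frac{\mathbf P(x,\cdot)-\delta\,\mathbb P(f_l(x)\in\cdot)}{1-\delta}$$
on the domain of $f_l$, and $\mathbf P(x,\cdot)$ elsewhere.

Choose $l$ uniformly from $\{1,\dots,m\}$ and toss a coin with probability $\delta$ of heads. Set $w(x)=f_l(x)$ if the coin shows heads and $x$ is in the domain of $f_l$. Otherwise set $w(x)=v_l(x)$. This represents $\mathbf P$.

With probability $(\delta/m)^m$, a block of $m$ steps uses the indices $1,\dots,m$ in order with all coins showing heads. Hence a block is constant with some probability $q>0$, and $\mathbb P(T>km)\le(1-q)^k$. □

**Proposition 2.** *If (C) holds and $\pi(K)>0$, there is a composite from $X$ into $K$.*

*Proof.* By (1) there are $n\ge1$ and $c>0$ with $\mathbf P^n(x,K)>nc$ for all $x$. Put $A_j=\{x:\mathbf P^j(x,K)>jc\}$, so that $A_0=K$ and $A_n=X$. For $x\in A_j$ and $j\ge1$,
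$$jc<\mathbf P^j(x,K)\le\mathbf P(x,A_{j-1})+(j-1)c. \tag{2}$$
Thus $\mathbf P(x,A_{j-1})\ge c$. A random map $A_j\to A_{j-1}$ that realizes $\mathbf P(x,\cdot\mid A_{j-1})$ is therefore admissible. Compose these maps. □

### 2.2. The main result

Let $R$ be a kernel with $0\le R\le\mathbf P$. Let $N_R(\varepsilon)$ be the least number of sets of diameter at most $\varepsilon$ needed to cover $X$ in the pseudometric
$$\rho(x,x')=\|R(x,\cdot)-R(x',\cdot)\|.$$
The *metric entropy* of $R$ is $\log N_R(\varepsilon)$. Consider the following conditions.

**(E)** There are a kernel $0\le R\le\mathbf P$ and $\beta>0$ such that $\pi R^3(X)>0$ and $\log N_R(\varepsilon)\le\varepsilon^{-\beta}$ for $0<\varepsilon\le1/2$.

**(S)** There are a Borel set $K$ with $\pi(K)>0$, a probability $\nu$ and $\delta>0$ such that $\mathbf P(x,\cdot)\ge\delta\nu$ for $x\in K$.

**Theorem 1.** *Let $\mathbf P$ be a transition probability on a standard Borel space, with an invariant probability $\pi$ for which (E) or (S) holds. Then $\mathbf P$ has a coalescing representation if and only if (C) holds for some $n_0$. In that case the representation can be chosen so that $\mathbb P(T>n)$ decays exponentially.*

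**Remark 1.** The converse in [2, Theorem 1] is the case $R(x,\cdot)=\alpha\nu_0$, which has entropy zero. For $R=\mathbf P$ the requirement $\pi R^3(X)>0$ is automatic.

**Remark 2.** The case (S) is elementary. It applies whenever $\pi$ has an atom, and hence on every countable space. The substance of the theorem is the case (E). The result concerns existence, and we make no claim about the cost of evaluating the maps.

**Corollary 1.** *Let $X\subseteq\mathbb R^d$ be Borel and let $\mathbf P$ satisfy (C). Suppose that $\mathbf P(x,dy)\ge r(x,y)\,dy$, where $r\ge0$ is jointly measurable and vanishes for $y\notin X$. Suppose also that for $\pi$-a.e. $x$ we have $\int r(x,y)\,dy>0$ and, for some $\sigma(x)>0$,*
$$\int_{\mathbb R^d}|r(x,y+h)-r(x,y)|\,dy=O(|h|^{\sigma(x)})\qquad(h\to0).$$
*Then $\mathbf P$ has a coalescing representation.*

*Proof.* Let $K_m$ be the set of $x$ for which the displayed integral is at most $m|h|^{1/m}$ whenever $|h|\le1$. These Borel sets increase to a set of full $\pi$-measure. The kernels
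$$R_m(x,dy)=1_{K_m}(x)\,1_{[-m,m]^d}(y)\,r(x,y)\,dy$$
increase to a kernel $R$ with $R(x,X)>0$ for $\pi$-a.e. $x$. Since $\pi R^k\le\pi$, induction gives $\pi R^k\ne0$ for all $k$. Hence $\pi R_m^3\neq0$ for some $m$.

Average the densities of $R_m$ over grid cubes of side $1/u$, where $u\ge\sqrt d$ is an integer. The $L^1$ error is at most $2^dm(\sqrt d/u)^{1/m}$, which is at most $\varepsilon$ for some $u=O(\varepsilon^{-m})$. The averages lie in the unit ball of a normed space of dimension $D=(2mu)^d$. That ball is covered by $(3/\varepsilon)^D$ balls of radius $\varepsilon$. Thus $\log N_{R_m}(4\varepsilon)\le D\log(3/\varepsilon)$, and (E) holds. □

## 3. Coalescence under polynomial entropy

Assume (E) throughout Sections 3.1 and 3.2.

### 3.1. Sampling along a tree of partitions

**Proposition 3.** *There are a probability $\nu$, a number $a\in(0,1]$, Borel sets $K_0,\dots,K_3$ with $\pi(K_0)>0$, and measurable functions $p_l:K_{l-1}\times X\to[0,1]$, $l=1,2,3$, such that $p_l(x,y)=0$ for $y\notin K_l$ and*
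$$p_l(x,y)\nu(dy)\le\mathbf P(x,dy),\qquad \int p_l(x,y)\nu(dy)\ge a,\qquad \|p_l(x,\cdot)-p_l(x',\cdot)\|_{L^1(\nu)}\le\rho(x,x').$$

*Proof.* Take a $\rho$-dense sequence $(x_n)$ and let $\nu$ be proportional to $\sum2^{-n}R(x_n,\cdot)$. Every $R(x,\cdot)$ is absolutely continuous with respect to $\nu$, so $R$ has a jointly measurable density $r$.

Choose $c>0$ with $\pi\{x:R^3(x,X)>3c\}>0$, and put $K_l=\{x:R^{3-l}(x,X)>(3-l)c\}$. As in (2), $R(x,K_l)\ge c$ on $K_{l-1}$.

The functions $r(x,\cdot)$ form a totally bounded subset of $L^1(\nu)$, so they are uniformly integrable. Choose $M\ge1$ with $\int(r(x,y)-M)_+\nu(dy)\le c/2$ for all $x$. Now take
$$p_l(x,y)=M^{-1}\min(r(x,y),M)\,1_{K_l}(y),\qquad a=c/(2M).\qquad\square$$

Below, $(K,K',p)$ denotes any one of the triples $(K_{l-1},K_l,p_l)$, and $p_x=p(x,\cdot)$. Put
$$t_i=\exp(2^i)\quad(i\in\mathbb Z),\qquad \eta_i=a2^{-i-2}\quad(i\ge0).$$
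Thus $t_{i+1}=t_i^2$ and $\eta_{i-1}-\eta_i=\eta_i$.

The pseudometric $\rho$ is Borel and separable, so $\rho$-closed sets are Borel. Taking common refinements of optimal covers, we obtain nested finite Borel partitions $\mathcal P_0=\{X\},\mathcal P_1,\dots$ such that, for $i\ge1$, the cells of $\mathcal P_i$ have diameter at most $1/t_i$ and
$$\log|\mathcal P_i|\le i\,t_i^\beta\le t_i^{\beta+1}. \tag{3}$$
We regard the cells as nodes of a tree, with cells at different levels counted as different nodes.

For $A\subseteq X$, let $|A|_i$ be the number of cells of $\mathcal P_i$ that meet $A$. Call $A$

- *finite-dimensional* if $|A|_i\le t_i^d$ for some integer $d$ and all $i$;
- *thin* if $|A|_i\le t_i^{1/4}$ for all large $i$.

In each cell that meets $K$, choose a point of $K$. For $x\in K$, let $x^{(j)}$ be the point chosen in its $\mathcal P_j$-cell. Put
$$\Delta_{j,x}=|p_{x^{(j+1)}}-p_{x^{(j)}}|,\qquad\text{so that}\qquad\int\Delta_{j,x}\,d\nu\le1/t_j\quad(j\ge1). \tag{4}$$
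The function $\Delta_{j,x}$ depends only on the $\mathcal P_{j+1}$-cell of $x$. Also $p_{x^{(j)}}\to p_x$ $\nu$-a.e., because the $L^1$ errors are summable.

Suppose we are given jointly measurable, integrable functions $g_{i,x}$, for $i\ge0$ and $x\in K$, that satisfy
$$\int g_{0,x}\,d\nu\ge a/2,\qquad g_{i-1,x}+\eta_i\le g_{i,x}\le p_x\quad\nu\text{-a.e.}\quad(i\ge1). \tag{5}$$
For $D\in\mathcal P_i$ put $h_x(D)=(\int_Dg_{i,x}\,d\nu)_+$. Call $D$ *live* for $x$ if $h_x(D)>0$. If $B\in\mathcal P_{i-1}$ is live, then $\nu(B)>0$, and (5) gives
$$\sum_{D\text{ child of }B}h_x(D)\ge h_x(B)+\eta_i\nu(B). \tag{6}$$
Let $q_x(\cdot\mid B)$ be the probability on the children of $B$ proportional to $h_x$.

Write $\langle g\rangle_D=\nu(D)^{-1}\int_Dg\,d\nu$. Independently for each node $B\in\mathcal P_{i-1}$ with $\nu(B)>0$, take an i.i.d. sequence of *proposals* $(D,U)$. Here $D$ is a child drawn from $\nu(\cdot\mid B)$, and $U$ is independent and uniform on $(0,1)$. All points $x$ use the same proposals.

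Say that $x$ *accepts* $(D,U)$ if $U<\langle g_{i,x}\rangle_D$. If $B$ is live for $x$, the acceptance probability is at least $\eta_i$ by (6), and the first accepted child has law $q_x(\cdot\mid B)$.

**Proposition 4.** *Let $K^*\subseteq K$ be Borel and let $x_*\in K^*$. Suppose each $x\in K^*$ has an a.s. defined random path $X=B_0(x)\supseteq B_1(x)\supseteq\cdots$ of live cells, jointly measurable in $x$ and the seed. Suppose the conditional law of $B_i(x)$ given its predecessors is at most $(1+2^{-i})\,q_x(\cdot\mid B_{i-1}(x))$.*

*Then there is an admissible $f:K^*\to K'$ with the following property. Almost surely, for all $x\in K^*$ simultaneously, there is $z\in\{x,x_*\}$ whose path is defined and satisfies $f(x)\in\bigcap_iB_i(z)$.*

*Proof.* By (6), $q_x(D\mid B)\le h_x(D)/h_x(B)$. Since $\prod_{i\ge1}(1+2^{-i})<3$, telescoping gives
$$\mathbb P(B_i(x)=D)\le\frac{3h_x(D)}{h_x(X)}\le\frac6a\int_Dp_x\,d\nu .$$
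Let $\kappa(y)\in\prod_i\mathcal P_i$ be the sequence of cells containing $y$. The inequality extends from cylinders to Borel sets. Hence the law of the path of $x$ is at most $6/a$ times the image of $p_x\nu$ under $\kappa$.

Take a regular conditional distribution of $y$ given $\kappa(y)$ under the normalized measure $p_x\nu$. On standard Borel spaces it can be chosen jointly measurable in $x$ [7, Chapter 1]. Evaluate it at the path of $x$, and draw $Y(x)$ from it using an independent uniform seed. The law of $Y(x)$ is at most $(6/a)p_x\nu\le(6/a)\mathbf P(x,\cdot)$.

Call $x$ *good* if its path is defined and equals $\kappa(Y(x))$, and $Y(x)\in K'$. By the domination above, each fixed $x$ is a.s. good. Put $f(x)=Y(x)$ for good $x$. For all other $x$, put $f(x)=Y(x_*)$ if $x_*$ is good, and let $f(x)$ be a fixed point of $K'$ otherwise. Then $f(x)$ has the same law as $Y(x)$, and the asserted property holds whenever $x_*$ is good. □

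### 3.2. Three reductions of the image

**Proposition 5.** *If $\pi(K)>0$, there are a Borel set $K^*\subseteq K$ with $\pi(K^*)>0$ and an admissible $f:K^*\to K'$ whose image is a.s. finite-dimensional.*

*Proof.* The functions $g_{i,x}=p_x-\eta_i$ satisfy (5). Let $B\in\mathcal P_{i-1}$ be live for $x$. Call a child $D$ *heavy* for $x$ if $q_x(D\mid B)\ge1/(2|\mathcal P_i|)$. The heavy children have total $q_x$-mass at least $1/2$. By (6), $q_x(D\mid B)\le\nu(D\mid B)/\eta_i$, so their $\nu(\cdot\mid B)$-mass is at least $\eta_i/2$.

Put
$$\ell_i=\Big\lceil\frac2{\eta_i}\log\big(2^{i+1}|\mathcal P_i|\big)\Big\rceil .$$
For each $B\in\mathcal P_{i-1}$ of positive measure, draw a *reserve list* of $\ell_i$ independent children from $\nu(\cdot\mid B)$. For fixed $x$, the probability that some live node has no heavy child on its list is at most
$$\sum_{i\ge1}|\mathcal P_{i-1}|\,e^{-\ell_i\eta_i/2}\le\tfrac12 .$$
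By Fubini's theorem we can fix the lists so that the Borel set $K^*$ of points with no such node satisfies $\pi(K^*)\ge\pi(K)/2$.

For $x\in K^*$, move from $B$ to the first accepted child among the first $\ell_i$ proposals. If none is accepted, move to the first heavy child $D$ on the reserve list. The second case has probability at most
$$e^{-\ell_i\eta_i}\le\frac{2^{-i}}{2|\mathcal P_i|}\le2^{-i}q_x(D\mid B).$$
Thus Proposition 4 applies.

At each node of level $i-1$, all the paths together use at most $2\ell_i$ children. By (3) there is an integer $b$ with $2\ell_i\le t_i^b$ for all $i\ge1$. Therefore $|f(K^*)|_i\le(t_1\cdots t_i)^b\le t_i^{2b}$. □

The second reduction is the main step. We penalize a cell for $x$ when the approximations of $p_x$ oscillate too much on it. The penalties are relaxed from one level to the next, which allows a chaining argument inside every live cell.

**Proposition 6.** *There is an admissible $f:K\to K'$ such that, for every finite-dimensional $A\subseteq K$, the set $f(A)$ is a.s. thin.*

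*Proof.* Choose $J\ge1$ with $\sum_{j\ge J}1/t_{j-1}\le a/4$, and put
$$g_{i,x}=p_{x^{(J)}}-\eta_i-\sum_{j\ge J}t_{j-i-1}\Delta_{j,x}. \tag{7}$$
By (4), $\int g_{0,x}\,d\nu\ge a/2$. The coefficients $t_{j-i-1}$ exceed one and decrease with $i$, and $p_{x^{(J)}}-\sum_{j\ge J}\Delta_{j,x}\le p_x$ a.e. Hence (5) holds.

Let every path move to its first accepted child, and take $f$ from Proposition 4. Fix a finite-dimensional $A$. We may assume that $x_*\in A$ and that $|A|_j\le t_j^d$ for all $j$.

*Claim.* For all large $i$ and every $B\in\mathcal P_{i-1}$ with $\nu(B)>0$, there is an event of probability at least $1/2$, determined by the first $n=16^i$ proposals at $B$, on which every point of
$$A_B=\{x\in A:B\text{ is live for }x\}$$
accepts one of these proposals.

Take $i$ with $2i\ge J$, and let $x\in A_B$. Since $\langle g_{i-1,x}\rangle_B>0$ and $p\le1$, we have
$$\langle\Delta_{j,x}\rangle_B\le1/t_{j-i}\qquad(j\ge J).$$
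For $j\ge2i$, call a child $D$, or a proposal of it, *$j$-spoiled* for $x$ if
$$t_{j-i-1}\langle\Delta_{j,x}\rangle_D>1/t_{j-i-2}.$$
By Markov's inequality, the $j$-spoiled children have $\nu(\cdot\mid B)$-mass at most
$$\frac{t_{j-i-1}\,t_{j-i-2}}{t_{j-i}}=\frac1{t_{j-i-2}}. \tag{8}$$

Let $g'_x$ be (7) with the terms $j\ge2i$ omitted. It depends only on the $\mathcal P_{2i}$-cell of $x$. Call a proposal *strong* for $x$ if $U<\langle g'_x\rangle_D-\eta_i/2$. We have $g'_x\le1$ and $\langle g'_x\rangle_B\ge\langle g_{i,x}\rangle_B\ge\eta_i$. So each proposal is strong with probability at least $\eta_i/2$.

Consider three events concerning the first $n$ proposals.

(i) *Every $x\in A_B$ has at least $n\eta_i/4=a8^i/16$ strong proposals.* By Chernoff's inequality and a union bound over $\mathcal P_{2i}$-cells, this fails with probability at most
$$t_{2i}^d\,e^{-n\eta_i/16}=\exp(d4^i-a8^i/64).$$

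(ii) *For every $x\in A_B$ and $j\ge2i$, fewer than $r=(2d+1)2^{i+3}$ proposals are $j$-spoiled.* For large $i$ we have $n\le t_{i-3}\le t_{j-i-3}$. By (8) and a union bound over $\mathcal P_{j+1}$-cells, the failure probability is at most
$$\sum_{j\ge2i}t_{j+1}^d\Big(\frac n{t_{j-i-2}}\Big)^r\le\sum_{j\ge2i}t_j^{2d}\,t_{j-i-3}^{-r}=\sum_{j\ge2i}\frac1{t_j}.$$

(iii) *Every proposed child satisfies $\nu(D\mid B)\ge1/(8n|\mathcal P_i|)$.* This fails with probability at most $1/8$.

For large $i$, uniformly in $B$, all three events hold with probability at least $1/2$. Suppose they do. By (iii) and (8), a proposal can be $j$-spoiled only if $t_{j-i-2}\le8n|\mathcal P_i|$. By (3) this forces $j\le c2^i$, where $c$ depends only on $\beta$.

By (ii), each $x\in A_B$ therefore has at most $c2^ir=O(4^i)$ spoiled proposals in total. For large $i$, (i) leaves a strong proposal that is not spoiled for any $j$. For that proposal,
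$$\langle g'_x-g_{i,x}\rangle_D\le\sum_{j\ge2i}\frac1{t_{j-i-2}}\le\frac{\eta_i}2,$$
again for large $i$. So $x$ accepts it, and the claim follows.

At each node covered by the claim, divide the proposals into blocks of length $16^i$. Retain the children proposed up to and including the first block that satisfies (i)–(iii). Their expected number is at most $2\cdot16^i$. At the finitely many earlier levels, retain all children of positive measure.

The retained tree contains the paths of all points of $A$. Different nodes have independent proposals, so the number $W_i$ of its nodes at level $i$ satisfies $\mathbb EW_i\le2^{O(i^2)}$. Since $\sum_i2^{O(i^2)}t_i^{-1/4}<\infty$, Markov's inequality and the Borel–Cantelli lemma show that a.s. $|f(A)|_i\le W_i\le t_i^{1/4}$ for all large $i$. □

**Proposition 7.** *There is an admissible $f:K\to K'$ such that*

*(a) $f(A)$ is a.s. finite for every thin $A\subseteq K$;*

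*(b) $\mathbb P(f(x)=f(x'))\ge a/2$ whenever $x,x'\in K$ and $\rho(x,x')\le a$.*

*Proof.* Use the version $\tilde p_x=\liminf_jp_{x^{(j)}}$ of $p_x$. Take i.i.d. pairs $(Y_n,U_n)$ with law $\nu\otimes\mathrm{Unif}(0,1)$. Let $f(x)$ be the first $Y_n$ with $U_n<\tilde p_x(Y_n)$, or a fixed point of $K'$ if there is none. The law of $f(x)$ is at most $p_x\nu/a$, so $f$ is admissible.

Both $x$ and $x'$ accept the first pair with probability $\int\min(p_x,p_{x'})\,d\nu\ge a-\rho(x,x')/2$. This proves (b).

If $A$ is thin, then $|A|_{j+1}\le t_j^{1/2}$ for large $j$. Choose $i\ge1$ with $\sum_{j\ge i}|A|_{j+1}/t_j\le a/2$, and put
$$G=\sum_{j\ge i}\ \max_{x\in A}\Delta_{j,x}.$$
The $j$th maximum involves at most $|A|_{j+1}$ functions, so $\int G\,d\nu\le a/2$. Moreover $\tilde p_x\ge p_{x^{(i)}}-G$ everywhere, for all $x\in A$.

There are only finitely many functions $p_{x^{(i)}}-G$, and each has integral at least $a/2$. Almost surely each of them exceeds $U_n$ at $Y_n$ for some $n$. All points of $A$ have then accepted by a common finite index, which proves (a). □

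### 3.3. Proof of Theorem 1

The necessity of (C) is [2, Theorem 1]. Assume (C).

Under (S), use Proposition 2 to map $X$ into $K$. Follow this by the admissible map that sends all of $K$ to a single point with law $\nu$. Proposition 1 completes the proof in this case.

Under (E), apply Proposition 5 to $(K_0,K_1,p_1)$, obtaining $K^*$ and $f_1$. Take $f_2$ from Proposition 6 applied to $(K_1,K_2,p_2)$, and $f_3$ from Proposition 7 applied to $(K_2,K_3,p_3)$. Let $F$ be a composite from $X$ into $K^*$, and take all these maps independent.

Conditioning successively on the earlier maps shows that $f_3\circ f_2\circ f_1\circ F$ a.s. has finite image. Choose $b$ such that this image has at most $b$ points with positive probability.

Next choose a Borel subset of $K_0$ with positive $\pi$-measure and $\rho$-diameter at most $a$. Map $X$ into it by Proposition 2, and then apply the map of Proposition 7 for $(K_0,K_1,p_1)$. This composite merges any two given points of $X$ with probability at least $a/2$.

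Hence $b-1$ independent copies of it reduce any set of at most $b$ points to one point with probability at least $(a/2)^{b-1}$. Applying these copies after $f_3\circ f_2\circ f_1\circ F$ gives a composite on $X$ that is constant with positive probability. Proposition 1 applies. □

## 4. Doeblin chains without coalescing representations

### 4.1. Sharpness of the entropy bound

**Theorem 2.** *For every $\alpha\in(0,1)$ there are a probability $\lambda$ and a reversible transition probability $\mathbf P$ on a compact metric space such that:*

*(a) $\mathbf P(x,\cdot)\le2\lambda$ and $\mathbf P^2(x,\cdot)\ge\alpha\lambda$ for all $x$;*

*(b) $\log N_{\mathbf P}(\varepsilon)\le\exp\big((\log1/\varepsilon)^{1+o(1)}\big)$ as $\varepsilon\to0$;*

*(c) for every representation of $\mathbf P$ and every $n$, the sets $Z_n(X)$ and $\hat Z_n(X)$ are a.s. infinite.*

**Remark 3.** Fix $\gamma>0$. Consider the kernels that satisfy (C) and, for some $c$ and all small $\varepsilon$,
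$$\log N_{\mathbf P}(\varepsilon)\le\exp\big(c(\log1/\varepsilon)^\gamma\big).$$
By Theorems 1 and 2, all of them have coalescing representations if and only if $\gamma\le1$. We do not determine the threshold on scales finer than this one.

In the construction, coordinate $j+1$ of the current state forbids a small fraction of the values of coordinate $j$ of the next state. Many distinct values of the former will force many distinct values of the latter, under any coupling.

Write $[m]=\{1,\dots,m\}$. Take an integer $s_1\ge100$ and define
$$s_{j+1}=4^{\,s_j^{\,j+1}},\qquad \varepsilon_j=2^{-s_j^{\,j}},\qquad m_j=s_{j+1}^{\,j+7}\qquad(j\ge1).$$

**Proposition 8.** *For each $j$ there is a bipartite graph $G_j\subseteq[m_{j+1}]\times[m_j]$ with the following properties.*

*(i) Each vertex is joined to at most a fraction $2\varepsilon_j$ of the opposite side.*

*(ii) For every $A\subseteq[m_{j+1}]$ of size $s_{j+1}$ there is $H(A)\subseteq[m_j]$, of size at most $s_{j+1}^{\,j+5}$, such that every $V\subseteq[m_j]\setminus H(A)$ with $|V|\le s_j$ satisfies $\{u\}\times V\subseteq G_j$ for some $u\in A$.*

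*Proof.* Write $k=s_j$, $s=s_{j+1}$, $m=m_j$, $M=m_{j+1}$, $\varepsilon=\varepsilon_j$ and $r=s^{j+4}$. Then
$$\varepsilon^k=s^{-1/2},\qquad \max(k,j+8)\le\log s,\qquad \log M\le2s^{j+2}\log s .$$
Include each edge independently with probability $\varepsilon$. Since $\varepsilon m\ge s^{j+6}$, Chernoff's inequality shows that (i) fails with probability at most $2Me^{-\varepsilon m/3}<1/4$.

Call a $k$-set $V\subseteq[m]$ *free* for $A$ if no $u\in A$ is joined to all of $V$. For a given $s$-set $A$ and $r$ given disjoint $k$-sets, the probability that all $r$ sets are free is $(1-\varepsilon^k)^{sr}$. The probability that any such configuration exists is therefore at most
$$M^sm^{kr}e^{-\varepsilon^ksr}\le\exp\big(2s^{j+3}\log s+s^{j+4}(\log s)^3-s^{j+9/2}\big)<\tfrac14 .$$

Fix a graph that satisfies (i) and has no such configuration. Let $H(A)$ be the union of a maximal disjoint family of free $k$-sets. Then $|H(A)|<kr\le s^{j+5}$, and no $k$-set outside $H(A)$ is free. Any smaller set outside $H(A)$ extends to a $k$-set outside $H(A)$. This proves (ii). □

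*Proof of Theorem 2.* Choose $s_1$ so large that $\delta:=4\sum_j\varepsilon_j\le(1-\alpha)/2$. Let $X=\prod_{j\ge1}[m_j]$, and let $\lambda$ be the product of the uniform distributions. Put
$$E_x=\{y:\ (x_{j+1},y_j)\notin G_j\text{ and }(y_{j+1},x_j)\notin G_j\text{ for all }j\},\qquad \mathbf P(x,\cdot)=\lambda(\cdot\mid E_x).$$
By Proposition 8(i), $\lambda(E_x)\ge1-\delta\ge1/2$. The relation $y\in E_x$ is symmetric, so $\mathbf P$ is reversible with respect to the measure $\lambda(E_x)\lambda(dx)$.

(a) The density of $\mathbf P(x,\cdot)$ is at most $2$. The density of $\mathbf P^2(x,\cdot)$ at $z$ is at least $\lambda(E_x\cap E_z)\ge1-2\delta\ge\alpha$.

(b) If $x$ and $x'$ agree in their first $j$ coordinates, then
$$\lambda(E_x\triangle E_{x'})\le8\sum_{l\ge j}\varepsilon_l\le16\varepsilon_j .$$
Consequently $\|\mathbf P(x,\cdot)-\mathbf P(x',\cdot)\|\le64\varepsilon_j$.

Suppose that $64\varepsilon_j\le\varepsilon<64\varepsilon_{j-1}$, with $j$ large. Then $\log N_{\mathbf P}(\varepsilon)\le j\log m_j\le s_j^{\,j+2}$. Hence
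$$\log\log N_{\mathbf P}(\varepsilon)\le(j+2)(\log4)\,s_{j-1}^{\,j}\le s_{j-1}^{\,j+1},\qquad \log(1/\varepsilon)\ge s_{j-1}^{\,j-2}.$$
Since $(j+1)/(j-2)\to1$, this proves (b).

(c) Call a set *$j$-rich* if its points have at least $s_j$ distinct $j$th coordinates. Let $w$ be any representation of $\mathbf P$.

From a $(j+1)$-rich set, choose $s=s_{j+1}$ points $x^1,\dots,x^s$ with distinct $(j+1)$st coordinates. Let $A$ be the set of these coordinates, and let $V$ be the set of $j$th coordinates of $w(x^1),\dots,w(x^s)$. By (a) and a union bound,
$$\mathbb P\big(V\cap H(A)\ne\emptyset\big)\le s\cdot\frac{2s^{j+5}}{m_j}=\frac2s .$$
If $V$ avoids $H(A)$ and $|V|\le s_j$, then Proposition 8(ii) gives an $l$ with $(x^l_{j+1},w(x^l)_j)\in G_j$. This has probability zero, because $w(x^l)\in E_{x^l}$ a.s. for each $l$. Thus $w$ maps any given $(j+1)$-rich set to a $j$-rich set with probability at least $1-2/s_{j+1}$.

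Start with a finite $(j+n)$-rich set and apply this estimate $n$ times, using the independence of the maps. We obtain
$$\mathbb P\big(|Z_n(X)|\ge s_j\big)\ge1-\sum_{l>j}\frac2{s_l}.$$
Letting $j\to\infty$ shows that $Z_n(X)$ is a.s. infinite. Reversing the order of the maps gives the same conclusion for $\hat Z_n$. □

### 4.2. How much subsampling may be needed

**Theorem 3.** *For every $d\ge2$ there is a random walk on the torus $\mathbb R^d/\mathbb Z^d$ that satisfies (C) with $n_0=d$ and has the following property. For $1\le m<d$, under any representation of $\mathbf P^m$, the trajectories of any two given distinct points a.s. never meet.*

*Proof.* Let the increment be $(\xi,\xi^2,\dots,\xi^d)$ modulo $\mathbb Z^d$, with $\xi$ standard normal. Before reduction modulo $\mathbb Z^d$, the sum of $m$ increments is the vector $\Phi_m$ of the first $d$ power sums of $\xi_1,\dots,\xi_m$.

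The Jacobian of $\Phi_d$ is a nonzero multiple of the Vandermonde determinant. Hence $\Phi_d$ is a diffeomorphism on some nonempty bounded open set $O$. For large $L$, the set
$$\Phi_d(LO)=\operatorname{diag}(L,\dots,L^d)\,\Phi_d(O)$$
contains a unit cube. On $LO$ the normal density is bounded below and the Jacobian is bounded above. Therefore $\mathbf P^d(x,\cdot)$ dominates a fixed positive multiple of Haar measure.

For $u\in\mathbb R^d$, define $b_k(u)$ by
$$\exp\Big(-\sum_{k=1}^du_kz^k/k\Big)=\sum_{k\ge0}b_k(u)z^k .$$
For $u=\Phi_{d-1}$, this series agrees with $\prod_{i=1}^{d-1}(1-\xi_iz)$ through order $z^d$. It follows that, for every $v\in\mathbb R^d$,
$$b_d(v+\Phi_{d-1})=\sum_{k=0}^{d-1}(-1)^k\,b_{d-k}(v)\,e_k(\xi_1,\dots,\xi_{d-1}),$$
where the $e_k$ are the elementary symmetric polynomials.

For $v=0$ the right side vanishes. For $v\ne0$, some $b_k(v)$ with $1\le k\le d$ is nonzero. The right side is then a nonzero polynomial in the $\xi_i$, and so it is a.s. nonzero.

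Let $x\neq x'$ on the torus, and apply this to all $v\in x-x'+\mathbb Z^d$. The projection of $x'+\{b_d=0\}$ to the torus has full measure under $\mathbf P^{d-1}(x',\cdot)$ and measure zero under $\mathbf P^{d-1}(x,\cdot)$.

Total variation distance does not increase with time, so $\mathbf P^m(x,\cdot)\perp\mathbf P^m(x',\cdot)$ for all $m<d$. Random variables with mutually singular laws are a.s. different. Induction on the number of maps completes the proof. □

## 5. Example

The following chain is covered by Theorem 1 although it has no one-step minorization on any set of positive stationary measure.

**Example 1.** Construct a Cantor set $F\subset[0,1]$ by removing, at stage $n$, a central open interval of length $8^{-n}$ from each of the $2^{n-1}$ remaining intervals. Then $F$ is closed, nowhere dense, and has measure $5/6$.

On the circle $[0,1)$, let $\mathbf P(x,\cdot)$ be uniform on $x+F$ modulo one. Lebesgue measure is invariant. The two-step density is at least $(6/5)^2\cdot\frac23=\frac{24}{25}$, so (C) holds with $n_0=2$.

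Suppose that (S) held with $K$ and $\nu$. Then $\nu$ would have a density. Let $B$ be the set where this density is positive. For each $x\in K$, the set $B$ is contained in $x+F$ up to a null set. By Fubini's theorem, the continuous function $z\mapsto\mathrm{Leb}(K\cap(B-z))$ vanishes a.e. on the open dense complement of $F$, and hence everywhere. But its integral is $\mathrm{Leb}(K)\,\mathrm{Leb}(B)>0$. Thus (S) fails.

On the other hand, the $L^1$ modulus of continuity of each transition density is bounded by a constant times
$$|h|+\sum_{n\ge1}2^n\min(|h|,8^{-n})=O(|h|^{2/3}).$$
Corollary 1 therefore gives a coalescing representation of $\mathbf P$ itself.
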